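# Walk Uphill Before Reversing

Claude

*Autonomous unpublished manuscript*

## What Adaptation Is Worth in Randomized Drift-Rejecting Experiments

**Abstract**

An experimenter who pays for readings and polarity reversals can fix the schedule in advance, or let the readings steer it. *Out-Learn* proves that steering saves nothing for deterministic procedures with known gain, polynomial drift and bounded errors. We show that this fails for randomized procedures, and we bound how far it can fail. The errors are arbitrary and bounded, but fixed before the coins are tossed. Risk is worst-case expected absolute error.

Allow $n$ readings, $\nu$ reversals and $T$ slots, and put $L\approx\log(T/\nu)$. For drift of degree $d$, assume $n\gtrsim d+1$ and $T\gtrsim(d+1)^4\nu$. In units of the error bound, the best nonadaptive precision (inverse squared risk) has order $\nu L^2\log(1+n/(\nu L^2))$. The best adaptive precision is $\min\{n,\nu L^3\}$, up to a power of $\log L$. The largest gain in error from adaptation is therefore $L^{1/2+o(1)}$. With one reversal, error $L^{-5/4}$ takes $L^{5/2+o(1)}$ adaptive readings but $\exp(\Theta(\sqrt L))$ nonadaptive ones. The adaptive procedure never revisits the past. Both laws extend to an unknown gain calibrated in a separate block.

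**Keywords:** experimental design; optimal recovery; adaptivity gap; switching cost; drift rejection; calibration.

## 1 A coin makes the readings worth following

In the model of *Out-Learn* [1], a reading is a signed signal plus polynomial drift plus an error of size at most $\eta$. Its Theorem 3.1 implies that no deterministic schedule resolves the signal amplitude below $\eta$. Its Theorem 4.2 shows that deterministic adaptation cannot lower the worst-case cost. Its Appendix A sets aside the expected risk of randomized procedures.

We settle that case. Random signs are known to average out bounded errors [4], but independent signs need a reversal at about every second reading. When reversals and readings are both scarce, it matters where the reversal is placed, and the readings can help to place it.

### 1.1 Three readings and one coin

Let the drift be constant, the gain $g$ and the signal $s$. Toss a fair sign $\varepsilon$, and take three readings with polarities $(+,\varepsilon,-)$. There is exactly one reversal, and

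$$\varepsilon\Big(y_2-\frac{y_1+y_3}{2}\Big)=gs+\varepsilon\Big(e_2-\frac{e_1+e_3}{2}\Big).$$

The estimate is unbiased. The coin has decided only which of two gaps contains the reversal, so we can repeat the experiment inside that gap. One reversal then serves about $\log T$ nested comparisons.

Each comparison is disturbed by a second difference of the errors. An adaptive procedure can make those differences small by moving towards *larger* errors. Wherever the errors oscillate it gains height. It can gain at most $2\eta$ in total, so most of its path must be nearly flat. The difficulty is to climb an arbitrary sequence while seeing only a few values from its past.

### 1.2 The precise advance

Put $L=1+\lceil\log_2(T/\nu)\rceil$ and

$$P_{\rm fix}=\nu L^2\ln\Big(1+\frac{n}{\nu L^2}\Big),\qquad P_{\rm ad}=\min\{n,\nu L^3\},\qquad \mathcal E(P)=\min\Big\{S,\frac{\eta}{g\sqrt P}\Big\},$$

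where $S$ bounds the signal. Under the model and budget condition of Section 2, we prove the following bounds, up to absolute constants.

| Randomized procedure | Lower bound on risk | Upper bound on risk |
|---|---|---|
| Fixed schedule | $\mathcal E(P_{\rm fix})$ | $\mathcal E(P_{\rm fix})$ |
| Adaptive schedule | $\mathcal E(P_{\rm ad})$ | $\ln^2(2L)\,\mathcal E(P_{\rm ad})$ |

The main construction is the forward climb of Section 5. The main obstruction is the fixed-schedule bound of Section 3. Together they separate the two rows. The contribution concerns scarce readings: when every slot is read, $P_{\rm fix}$ and $P_{\rm ad}$ have the same order.

## 2 What is fixed, and what may be chosen

The slots are $0,\dots,T-1$. Reading slot $t$ with polarity $\sigma\in\{-1,1\}$ returns

$$y=g\sigma s+p(t)+e_t,\qquad |s|\le S,\quad \deg p\le d,\quad |e_t|\le\eta .\tag{1}$$

Here $\eta>0$, and the coefficients of $p$ are unrestricted. The gain $g>0$ is known until Section 6.2.

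The world $(s,p,e)$ is chosen with knowledge of the procedure, but before its coins are tossed. This assumption is essential. If an error could follow the applied polarity, the choice $e=-g\sigma s$ would hide every signal with $|s|\le\eta/g$.

A procedure reads distinct slots in increasing order. On every run it makes at most $n$ readings and $\nu$ polarity changes, where $1\le\nu\le n\le T$. It is *fixed* if its slots and polarities depend only on its coins. It is *adaptive* if they may also depend on earlier readings. Decoders are unrestricted. Write $R_{\rm fix}$ and $R_{\rm ad}$ for the infimum of $\sup_{s,p,e}\mathbb E|\hat s-s|$ over the two classes.

The letters $c,C$ denote positive absolute constants. The upper bounds assume

$$n\ge C_0(d+1),\qquad T\ge C_0(d+1)^4\nu\tag{2}$$

for a large absolute constant $C_0$. The lower bounds do not need (2). Since $n\le T$,

$$(\ln 2)\min\{n,\nu L^2\}\le P_{\rm fix}\le P_{\rm ad}.\tag{3}$$

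## 3 What no decoder can distinguish

Let $\xi$ have density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. All copies of $\xi$ below are independent.

**Lemma 3.1 (Few small shifts).** *Consider two laws of a finite real sequence. Given any common past, suppose that under each law the next term is a number plus $b\xi$. Suppose the two numbers differ by at most $u$, and differ at no more than $N$ steps along any sequence. Then the total variation distance is at most $\pi u\sqrt N/(2b)$.*

*Proof.* The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. A differing step therefore has Hellinger affinity at least $1-x$, where $x=\pi^2u^2/(8b^2)$. Other steps have affinity one. We may assume $x\le1$. Backward induction gives total affinity at least $(1-x)^N\ge1-Nx$. Total variation is then at most $\sqrt{2Nx}$. ∎

**Theorem 3.2 (Two lower bounds).** *For all $d\ge0$ and $1\le\nu\le n\le T$,*

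$$R_{\rm ad}\ge\frac{\mathcal E(P_{\rm ad})}{200},\qquad R_{\rm fix}\ge\frac{\mathcal E(P_{\rm fix})}{200}.$$

*Proof.* Rescale to $g=\eta=1$, take $p=0$, and condition on the coins. We may assume that the budgets hold on every transcript. Let $P$ be the relevant precision. We construct random errors under which $s=0$ and $s=a$ give transcripts within total variation $1/2$, whenever

$$0\le a\le\frac1{46\sqrt P}.\tag{4}$$

The two risks then sum to at least $a/2$, and the largest admissible $a\le S$ proves the theorem.

*A multiscale error.* We use the parent map of Dekel, Ding, Koren and Peres [2]. Call the multiples of $2^{L-1}$ roots; there are at most $\nu$. For any other slot $t$, obtain $\rho(t)$ by subtracting the largest power of two dividing $t$. Set $X_t=b\xi_t$ at roots and $X_t=X_{\rho(t)}+b\xi_t$ elsewhere. Each $X_t$ is a sum of at most $L$ terms.

Give each unread slot the polarity of the latest reading, or of the first reading if none has occurred. Consider the full sequence $y_t=s\sigma_t+X_t$. Each $\sigma_t$ is determined by the earlier terms, and away from roots

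$$y_t=y_{\rho(t)}+s(\sigma_t-\sigma_{\rho(t)})+b\xi_t .$$

The intervals $(\rho(t),t]$ have $L-1$ possible lengths, and those of equal length are disjoint. So at most $\nu(L-1)$ of them contain a reversal. Counting the roots, at most $\nu L$ steps depend on $s$. By Lemma 3.1, the two laws of the full sequence are within

$$\pi a\sqrt{\nu L}\,/\,b.\tag{5}$$

*Adaptive procedures.* With $b=1/L$, the errors $e=X$ are admissible, and (5) equals $\pi a\sqrt{\nu L^3}$. With $e_t=\xi_t$ instead, Lemma 3.1 applied to the readings gives $\pi a\sqrt n/2$. Under (4), the smaller bound is below $1/2$.

*Fixed procedures.* Put $x=n/(\nu L^2)$ and define $b$ by $32Lb^2\ln(1+x)=1$. Let $[\,\cdot\,]$ denote clipping to $[-\frac12,\frac12]$, and take $e_t=[X_t]+\xi'_t/2$. On the slots read, compare the vectors

$$[X]+\xi'/2,\qquad [X+a\sigma]+\xi'/2,\qquad a\sigma+[X]+\xi'/2 .$$

The first and third are the two transcripts. By (5), the first two are within $\pi a\sqrt{32P_{\rm fix}}$.

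Given $X$, the last two differ by shifts of size at most $a$. Since $a\le1/4$, the shift vanishes wherever $|X_t|\le1/4$. Let $N(X)$ count the other slots read. The slots do not depend on $X$, so Hoeffding's inequality gives

$$\mathbb EN(X)\le2n\,e^{-1/(32Lb^2)}=2\nu L^2\frac{x}{1+x}\le2P_{\rm fix}.$$

By Lemma 3.1 and Jensen's inequality, the last two vectors are within $\pi a\sqrt{2P_{\rm fix}}$. The total is at most $23a\sqrt{P_{\rm fix}}\le1/2$. ∎

The count of $N(X)$ locates the weakness of a fixed schedule. Such a schedule seldom visits the places where the error is pressed against its bound.

## 4 Make one reversal serve many comparisons

### 4.1 Remove the drift once

**Lemma 4.1 (Reduction to a step).** *Assume (2), and put $k=\lceil\nu/2\rceil$. After at most $8d+9$ deterministic positive-polarity readings, there remain $k$ consecutive segments of length $2^\Lambda$, followed by one spare slot, with $\max\{3,L/2\}\le\Lambda\le L$. On these slots, a known affine transformation turns a reading into*

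$$f_t\ \text{ if }\sigma=+1,\qquad f_t+a\ \text{ if }\sigma=-1,\qquad a=-\frac{2gs}{9\eta}.$$

*Here $|f_t|\le1$, and $f$ does not depend on the coins.*

*Proof.* Put $T_0=\lfloor T/2\rfloor$ and $m=8(d+1)$. Read the slots nearest to $\frac{T_0}{2}(1-\cos\frac{i\pi}{m})$ for $0\le i\le m$.

Let $Q$ have degree at most $d$, and let $\|Q\|$ be its maximum modulus on $[0,T_0]$. Bernstein's inequality bounds its derivative in the angle by $d\|Q\|$. Markov's inequality bounds its derivative in $t$ by $2d^2\|Q\|/T_0$. Hence

$$\|Q\|\le\max_{\text{slots read}}|Q|+\Big(\frac\pi{16}+\frac{d^2}{T_0}\Big)\|Q\|,$$

so $\|Q\|$ is at most twice that maximum. Let $T_1=\lfloor T_0/(4(d+1)^2)\rfloor$. On $(T_0,T_0+T_1]$, the Chebyshev growth bound gives

$$|Q|\le\|Q\|\cosh\big(d\operatorname{arcosh}(1+2T_1/T_0)\big)\le\|Q\|\cosh1\le2\|Q\|.$$

By a fixed rule, choose a polynomial $\hat p$ of degree at most $d$ within $\eta$ of the readings. Then $Q=gs+p-\hat p$ is at most $2\eta$ in modulus at those slots, and at most $8\eta$ on the next $T_1$ slots. Use the transformation $(y-\hat p(t))/(9\eta)$, with $f_t=(Q(t)+e_t)/(9\eta)$.

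Finally, take $\Lambda=\lfloor\log_2((T_1-1)/k)\rfloor$. By (2), $\frac1{20}\sqrt{C_0T/\nu}\le(T_1-1)/k\le T/\nu$, which gives the stated range. ∎

In each segment we keep a *current interval*, initially the whole segment. Each *round* replaces it by a dyadic subinterval. The polarity is positive before the first slot of the final interval, and negative from there to the end of the segment. This uses at most $2k-1\le\nu$ reversals.

Slots to the left of the current interval therefore show $f$, and slots to its right show $f+a$. Readings requested on the right are postponed until their time comes. A slot requested twice is read once. The spare slot is read with negative polarity and estimates $a$ within $1$. At least $n/2$ readings remain for the rounds.

### 4.2 Comparisons and their decoder

A *comparison on $G$* splits the interval $G$ into equal parts $G_1,\dots,G_8$. It draws $m$ independent uniform slots from each of $G_1,G_3,G_5$. Let $Y_1,Y_3,Y_5$ be the values of a statistic of $f$ on these samples. The statistic must commute with adding a constant. Put

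$$D=2Y_3-Y_1-Y_5 .$$

Now choose the next interval uniformly among the eight parts. Set $\varepsilon=1$ for $G_2$, $\varepsilon=-1$ for $G_4$, and $\varepsilon=0$ otherwise. If $\varepsilon\ne0$, read the sampled slots. The same second difference, computed from the readings, equals $D+\varepsilon a$. Multiplying by $\varepsilon$, we observe

$$Z=a+\varepsilon D .$$

**Lemma 4.2 (Small differences give small error).** *Suppose there are $N$ rounds. Let the $\varepsilon_i$ be symmetric and identically distributed, with $\Pr(\varepsilon_i\neq0)\ge1/8$. Suppose each $\varepsilon_i$ is independent of the earlier rounds and $D_i$ taken together. Then there is a decoder with*

$$\mathbb E|\hat a-a|\le C N^{-3/2}\Big(1+\sum_i\mathbb E|D_i|\Big).$$

*Proof.* Call a round active if $\varepsilon_i\ne0$, and let $N'$ count the active rounds. If $N'<N/16$, use the spare slot. By Chernoff's bound this has probability at most $e^{-N/64}$.

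Otherwise, put $\chi(x)=\operatorname{sgn}(x)\sqrt{|x|}$ and define $\hat a$ by $\sum_{\rm active}\chi(Z_i-\hat a)=0$. Let

$$u=|\hat a-a|,\qquad A=\sum_i|D_i|,\qquad W=\sum_i\varepsilon_i\chi(D_i)=\sum_{\rm active}\chi(Z_i-a).$$

The terms of $W$ are orthogonal, so $\mathbb EW^2\le\mathbb EA$. Since $\chi'(x)=1/(2\sqrt{|x|})$, Jensen's inequality gives, for $u>0$,

$$|W|\ge\sum_{\rm active}\frac{u}{2\sqrt{|D_i|+u}}\ge\frac{N'u}{2\sqrt{A/N'+u}} .$$

Therefore $u\le4W^2/N'^2+2|W|\sqrt A/N'^{3/2}$. Use $N'\ge N/16$ and take expectations. By Cauchy–Schwarz, $\mathbb E(|W|\sqrt A)\le\mathbb EA$. ∎

### 4.3 The best fixed schedule

**Theorem 4.3 (Fixed-schedule law).** *Under (2), $c\,\mathcal E(P_{\rm fix})\le R_{\rm fix}\le C\,\mathcal E(P_{\rm fix})$.*

*Proof.* Theorem 3.2 gives the lower bound. The estimate zero has risk at most $S$, so it suffices to estimate $a$ within $C/\sqrt{P_{\rm fix}}$.

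In each segment, perform $J=\lfloor\Lambda/3\rfloor$ comparisons, each on the current interval. This schedule is fixed. For $\beta\ge1$, use the statistic $\beta^{-1}\ln(\text{average of }e^{\beta f})$.

If $n<6kJ$, perform only $\lfloor n/6\rfloor$ rounds in total, with $m=1$. Since $|D|\le4$, Lemma 4.2 gives error $C/\sqrt n$, which suffices by (3). Otherwise take $m=\lfloor n/(6kJ)\rfloor$.

Let $F(I)$ be the statistic computed from all slots of $I$. The logarithm is $e^\beta$-Lipschitz on $[e^{-\beta},e^\beta]$, so a sample estimates $F$ with mean error at most $e^{2\beta}/\sqrt m$. For a current interval $I$ with parts $G_i$, put

$$u_i=\beta\big(F(G_i)-F(I)\big),\qquad \Gamma=-\frac1{8\beta}\sum_iu_i,\qquad \omega=\frac1{8\beta}\sum_i|u_i| .$$

The numbers $e^{u_i}/8$ form a probability vector. The relative entropy of the uniform vector with respect to it is $\beta\Gamma$. By Pinsker's inequality,

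$$\tfrac18\sum_iu_i^+\le\tfrac18\sum_i(e^{u_i}-1)^+\le\sqrt{\beta\Gamma/2}.$$

Hence $\omega\le\Gamma+\sqrt{2\Gamma/\beta}$.

The number $\Gamma$ is the expected decrease of $F$ in one round, and $|F|\le1$. So in each segment $\sum\mathbb E\Gamma\le2$ and $\sum\mathbb E\omega\le2+2\sqrt{J/\beta}$. Also $\mathbb E|D|\le16\,\mathbb E\omega+4e^{2\beta}/\sqrt m$. Lemma 4.2 with $N=kJ$ gives

$$\mathbb E|\hat a-a|\le C\Big(\frac1{\sqrt{\nu L^3}}+\frac1{\sqrt{\nu L^2\beta}}+\frac{e^{2\beta}}{\sqrt n}\Big).$$

With $x=n/(\nu L^2)$, choose $\beta=\max\{1,\frac18\ln x\}$. Then $\beta\ge c\ln(1+x)$ and $e^{4\beta}\le Cx/\ln(1+x)=Cn/P_{\rm fix}$. Together with (3), these bound all three terms by $C/\sqrt{P_{\rm fix}}$. ∎

## 5 Climb until the error is flat

Write $\Phi(I)$ for the mean of $f$ on $I$. If time could run backwards, we would estimate the means of the parts of $I$ and enter a high one. Here a part that has been measured is already past. We must select an interval that we have not yet read.

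Fix $\delta=2^{-q}$ with $q\ge2$, and put $B=\delta^{-2}$ and $\lambda=\operatorname{arsinh}(2/\delta)$. Let $M$ be a power of two with $M^2\ge\lambda$ and $M\ge M_0$. Put $K=M^4=2^h$. The absolute constant $M_0$ is chosen so that $M\ge M_0$ implies

$$M\ge384(h+1),\qquad M\ge h^2.\tag{6}$$

### 5.1 One forward scan

**Lemma 5.1 (Oscillation buys height).** *Take $2K+1$ consecutive equal blocks, each made of $B$ equal cells, with means $x_0,\dots,x_{2K}$. There is a randomized rule that reads at most $(K+1)B$ values of $f$ in increasing order, and selects a cell $I^*$ lying after all of them, such that*

$$\mathbb E\Phi(I^*)\ge\frac1{2K}\sum_{l=1}^{2K}x_l+\frac1{6K}\sum_{l=1}^{K-1}|x_{l+1}-x_l|-\frac1{MK}\sum_{l=1}^{2K}|x_l-x_0|-C\delta .$$

The rule stops more readily when recent readings exceed a slowly moving threshold. The threshold rises when too much stopping probability has been spent, and falls when too little has.

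*Proof.* **The rule.** Let $r$ be the average of $B$ independent uniform samples from block $0$, so that $\mathbb E|r-x_0|\le\delta$. With clipping to $[-1,1]$, define

$$\zeta(u)=\operatorname{clip}\Big(r+\delta\sinh\frac{u}{MB}\Big).$$

Number the cells of blocks $1,\dots,K$ by $i=1,\dots,KB$. Let $v_i$ be the mean of cell $i$, and let $\tilde v_i$ be the value of $f$ at an independent uniform slot of that cell. Start from $\psi_1=u_1=0$, and set

$$z_i=\zeta(u_i),\qquad \psi_{i+1}=\operatorname{clip}\big(\psi_i+\delta(\tilde v_i-z_i)\big),\qquad u_{i+1}=u_i+\psi_i,\qquad p_i=\frac{1+\psi_i}{2KB}.$$

Draw $U$ uniformly from $[0,1]$. Select the first cell $i$ with $p_1+\dots+p_i\ge U$. This decision uses only samples from before cell $i$, and reading stops there. If no cell is selected, choose a uniform cell of blocks $K+1,\dots,2K$. Let $\mu$ be the mean of those blocks.

For the analysis, let the recursion run to the end. Since $\sum p_i\le1$, cell $i$ has conditional probability $p_i$ given all the samples. Thus

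$$\mathbb E\Phi(I^*)=\frac1{2K}\sum_{l=1}^{2K}x_l+\frac1{2KB}\,\mathbb E\Big[\sum_i\psi_i(v_i-z_i)-\sum_i\psi_i(\mu-z_i)\Big].\tag{7}$$

**The gain against the threshold.** Put $\Delta_i=\tilde v_i-z_i\in[-2,2]$. For any $\psi\in[-1,1]$,

$$(\psi_{i+1}-\psi)^2\le(\psi_i-\psi)^2+2\delta(\psi_i-\psi)\Delta_i+4\delta^2 .$$

Sum over one block, use $1/\delta=\delta B$, and choose the better of $\psi=\pm1$. This gives $\sum\psi_i\Delta_i\ge|\sum\Delta_i|-4\delta B$.

The sample $\tilde v_i$ is independent of $\psi_i$. The sample average in block $l$ has mean error at most $\delta$. Writing $\bar z_l$ for the average of $z_i$ on that block, we obtain

$$\mathbb E\sum_i\psi_i(v_i-z_i)\ge B\sum_{l=1}^K\big(\mathbb E|x_l-\bar z_l|-5\delta\big).\tag{8}$$

**The cost of the threshold.** The function $\zeta$ is nondecreasing and $\zeta(0)=r$. It equals $1$ for $u\ge MB\lambda$ and $-1$ for $u\le-MB\lambda$. Hence, for every real $w$,

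$$\int_0^w(\mu-\zeta(u))\,du\le MB\lambda|\mu-r| .$$

Since $\cosh\le|\sinh|+1$, almost everywhere

$$0\le\zeta'\le\frac{|\zeta-r|+\delta}{MB}\le\frac3{MB}.\tag{9}$$

So $\psi_i(\mu-z_i)\le\int_{u_i}^{u_{i+1}}(\mu-\zeta)+3/(2MB)$. These integrals telescope. Since $M\lambda/K\le1/M$,

$$\frac1{KB}\sum_i\psi_i(\mu-z_i)\le\frac{|\mu-r|}M+\delta .\tag{10}$$

**The threshold is too slow to follow the blocks.** By (9) and Grönwall's inequality, $|u'-u|\le B$ implies

$$|\zeta(u')-\zeta(u)|\le\frac2M\big(|\zeta(u)-r|+\delta\big).$$

Let $w_l$ be the maximum of $|z_i-r|+\delta$ on block $l$. Every threshold in that block is within $2w_l/M\le w_l/2$ of the maximizing one. So $w_l\le2(|\bar z_l-r|+\delta)$. Comparing cells $i$ and $i+B$ gives

$$|\bar z_{l+1}-\bar z_l|\le\frac{2w_l}M\le|x_l-\bar z_l|+\frac4M|x_l-r|+\delta .$$

The triangle inequality now yields

$$\sum_{l=1}^{K-1}|x_{l+1}-x_l|\le3\sum_{l=1}^K|x_l-\bar z_l|+\frac4M\sum_{l=1}^K|x_l-r|+K\delta .\tag{11}$$

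Insert (8), (10) and (11) into (7). To finish, use $|\mu-r|\le K^{-1}\sum_{l>K}|x_l-r|$ and $\mathbb E|x_l-r|\le|x_l-x_0|+\delta$. ∎

### 5.2 Let neighbouring scales cover the loss

A scan gains from oscillation between adjacent blocks, and may lose from variation at coarser scales. A random choice of scale absorbs this loss without extra readings.

Put $j_0=h+q$, $j_1=j_0+hq$ and $H=j_1+2q$. Let $\pi$ be the distribution on $\{j_0,\dots,j_1\}$ with $\pi_j$ proportional to $2^{j/h}$. Let $I$ be a dyadic interval of length at least $2^H$. At *level* $j$, split $I$ into $2^j$ equal blocks with means $x^{(j)}_i$. Define

$$\alpha_j=2^{-j}\sum_{i=1}^{2^j-1}\big|x^{(j)}_{i+1}-x^{(j)}_i\big|\le2,\qquad \bar\alpha(I)=\sum_j\pi_j\alpha_j .$$

A *climb* draws $j$ from $\pi$ and draws $i$ uniformly from $\{1,\dots,2^j-2K\}$. It then scans the level-$j$ blocks $i,\dots,i+2K$.

**Lemma 5.2 (A climb on any sequence).** *For every $f$ with $|f|\le1$, a climb satisfies*

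$$\mathbb E\Phi(I^*)\ge\Phi(I)+\frac{\bar\alpha(I)}{24}-C\delta .$$

*Proof.* Fix $j$ and drop the superscript. For each $0\le l\le2K$, the index $i+l$ is uniform on a set that omits a fraction $2K/2^j\le2\delta\le1/2$ of the blocks. Hence $\mathbb Ex_{i+l}\ge\Phi(I)-4\delta$. For $l<2K$, also $\mathbb E|x_{i+l+1}-x_{i+l}|\ge\alpha_j-4\delta$.

Connect blocks $i$ and $i+l$ through their ancestors at level $j-h$, which are at most two positions apart. The mean of a uniform level-$j'$ block differs from that of its parent by at most $\alpha_{j'}$ on average. Our indices have density at most two relative to the uniform law. Therefore

$$\mathbb E|x_{i+l}-x_i|\le4\sum_{j'=j-h}^j\alpha_{j'} .$$

By Lemma 5.1, the expected gain at level $j$ is at least

$$\frac{\alpha_j}{12}-\frac8M\sum_{j'=j-h}^j\alpha_{j'}-C\delta .$$

Average over $j$. For $j'\ge j_0$, the levels $j\in[j',j'+h]$ have total probability at most $2(h+1)\pi_{j'}$. By (6), the loss attached to $\alpha_{j'}$ is at most $\pi_{j'}\alpha_{j'}/24$.

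The $h$ indices $j'<j_0$ occur only with the $h$ levels $j<j_0+h$. Each of those levels has $\pi_j\le2^{(j-j_1)/h}\le2\delta$. Their total loss is at most $32h^2\delta/M\le32\delta$. ∎

### 5.3 Interleave climbs and comparisons

**Theorem 5.3 (Adaptive law).** *Under (2),*

$$c\,\mathcal E(P_{\rm ad})\le R_{\rm ad}\le C\ln^2(2L)\,\mathcal E(P_{\rm ad}).$$

*Proof.* Theorem 3.2 gives the lower bound. If $n\le\nu L^2$, or if $L$ is below an absolute constant, then Theorem 4.3 and (3) give the upper bound. So assume that $L$ is large and $\nu L^2\le P_{\rm ad}\le\nu L^3$.

**A round.** Run $J=\lfloor\Lambda/H\rfloor$ rounds in each segment. Given the current interval $I$, proceed as follows.

1. Draw $j$ from $\pi$, and draw a uniform block $G$ at level $j-3$.
2. Draw the sample slots for a comparison on $G$, with $m=B$ and the sample mean as statistic. This determines $D$.
3. Toss a fair coin. On heads, complete the comparison. On tails, discard it, set $\varepsilon=0$, and replace $I$ by the outcome of a fresh climb.

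A round shrinks $I$ by a factor of at most $2^H$ and requests at most $2KB$ readings. The readings of a climb lie inside $I$ and to the left of the new interval. They therefore show $f$, follow all readings already made, and precede all postponed ones. No decision uses a postponed reading, so the procedure runs forward in time.

Given the earlier rounds and $D$, each of $\varepsilon=\pm1$ has probability $1/16$. Thus Lemma 4.2 applies.

**Flatness.** The second difference of the three true block means is bounded by the sum of four adjacent differences inside $G$. Sampling adds at most $4\delta$. Hence

$$\mathbb E\big[|D|\;\big|\;I\big]\le8\bar\alpha(I)+4\delta .$$

A comparison moves to a uniform level-$j$ block, so it preserves $\Phi$ in expectation. By Lemma 5.2, a round increases $\Phi$ in expectation by at least $\bar\alpha(I)/48-C\delta$. Since $|\Phi|\le1$, summing over one segment gives

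$$\sum\mathbb E|D|\le C(1+J\delta).$$

Lemma 4.2 with $N=kJ$ yields

$$\mathbb E|\hat a-a|\le C\Big(\frac1{\sqrt{kJ^3}}+\frac\delta{\sqrt{kJ}}\Big).\tag{12}$$

**Parameters.** Let $M$ be the least power of two with $M\ge M_0$ and $M^2\ge\operatorname{arsinh}(2L)$. Then $K\le C\ln^2L$ and $h\le C\ln\ln L$.

Let $B$ be the largest power of four not exceeding $P_{\rm ad}/(4K\nu L)$. For large $L$ we have $16\le B\le L^2$. Hence $q\ge2$ and $M^2\ge\lambda$, as required. The rounds use at most $2KB\nu L\le n/2$ readings.

Finally, $H\le C\ln L\,\ln\ln L$ and $J\ge L/(4H)$. So (12) is at most

$$C\Big(\frac{H^{3/2}}{\sqrt{\nu L^3}}+\sqrt{\frac{KH}{P_{\rm ad}}}\Big)\le\frac{C\ln^2L}{\sqrt{P_{\rm ad}}}.$$

Return $\hat s=-9\eta\hat a/(2g)$, or zero if $S$ is the smaller bound. ∎

## 6 The value of steering

### 6.1 Error, readings and cost

**Corollary 6.1 (Size of the advantage).** *Under (2), $R_{\rm fix}\le C\sqrt L\,R_{\rm ad}$. In the other direction, fix $d$, assume $\eta\le gS$, and let $T\to\infty$, with $L=1+\lceil\log_2T\rceil$.*

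1. *With one reversal and $L^3$ readings, $R_{\rm fix}/R_{\rm ad}\ge c\sqrt L/(\ln L)^{5/2}$.*
2. *Fix $1<\gamma<3/2$. With one reversal, the number of readings needed for risk $(\eta/g)L^{-\gamma}$ is $L^{2\gamma+o(1)}$ for adaptive procedures. It is $\exp(\Theta(L^{2\gamma-2}))$ for fixed ones.*
3. *In the cost model of [1], price a reading at $1$, a reversal at $L^3$ and time at zero. Some risk below $S$ is attained adaptively at worst-case cost $2L^3$, while every fixed procedure attaining it has worst-case cost at least $cL^4/\ln^5L$.*

*Proof.* By (3), $P_{\rm ad}\le CLP_{\rm fix}$. Theorems 3.2 and 4.3 then give the general bound.

For the first statement, $P_{\rm fix}=L^2\ln(1+L)$ and $P_{\rm ad}=L^3$.

For the second, an adaptive procedure needs $n\ge cL^{2\gamma}$, and $n=\lceil CL^{2\gamma}\ln^4L\rceil$ suffices. For a fixed procedure, $\ln(1+n/L^2)$ must reach order $L^{2\gamma-2}$, and this also suffices. The resulting $n$ is below $T$ because $2\gamma-2<1$.

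For the third, take the risk guaranteed by Theorem 5.3 with $\nu=1$ and $n=L^3$. A fixed procedure of worst-case cost $V\le L^4$ uses at most $L^4$ readings and at most $\nu=\max\{1,\lfloor V/L^3\rfloor\}$ reversals. Theorem 3.2 forces $\nu L^2\ln(1+L^4)\ge cL^3/\ln^4L$. Hence $V/L^3\ge cL/\ln^5L$. ∎

The expected-risk analogue of Theorem 4.2 in [1] is therefore false by an unbounded factor, even for known gain and constant drift.

### 6.2 Calibration inherits both laws

Now suppose only that $g\ge g_0$. As in [1], a reference block has response one, and a separate query block has response $s$. Each has its own drift and its own budgets satisfying (2). Let $\eta_c,\eta_o$ be their error bounds. Let $P_c,P_o$ be their values of $P_{\rm fix}$ or $P_{\rm ad}$, according to the class of procedures.

**Corollary 6.2 (Randomized calibration and use).** *Put*

$$\mathcal R=\min\Big\{S,\ \frac1{g_0}\Big(\frac{S\eta_c}{\sqrt{P_c}}+\frac{\eta_o}{\sqrt{P_o}}\Big)\Big\}.$$

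*The joint minimax risk is at least $c\mathcal R$. It is at most $C\mathcal R$ for fixed procedures. It is at most $C\ln^2(2L)\,\mathcal R$ for adaptive ones, where $L$ is the larger of the two blocks' values.*

*Proof.* The estimators of $a$ use no bound on the amplitude. Apply them to obtain estimates $\hat g$ of $g$ and $z$ of $gs$. Then

$$\Big|\frac{z}{\max\{g_0,\hat g\}}-s\Big|\le\frac{|z-gs|+S|\hat g-g|}{g_0}.$$

Together with the estimate zero, this gives the upper bounds.

The query term of the lower bound is Theorem 3.2 at $g=g_0$. For the reference term, put $u=\eta_c/(46\sqrt{P_c})$. Compare the pairs $(g,s)=(g_0,S)$ and $(g_0+u,\ g_0S/(g_0+u))$, with zero query errors. They have the same query amplitude. Subtract $g_0\sigma$ from the reference readings. By (4), suitable reference errors put the complete transcripts within total variation $1/2$. The two signals differ by at least $\frac S2\min\{1,u/g_0\}$. ∎

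## 7 Closest earlier work and the limits of the claim

**Drift rejection and randomization.** The observation model, cost model and calibration question come from [1]. Swanson and Schlamminger [5] remove polynomial drift from alternating readings under stationary, uncorrelated noise. Granichin [4] uses random inputs against arbitrary noise. Edgington [6] bases inference on a randomly timed intervention.

**Switching costs.** The closest lower-bound work is that of Dekel, Ding, Koren and Peres [2]. Their multiscale walk hides a gap of order $(\nu\log^3T)^{-1/2}$. The adaptive half of Theorem 3.2 is their argument with restarts and compactly supported increments. Gan [3] obtains the optimal regret order $(T/\log T)^{2/3}$, using a restarted and clipped walk for the lower bound. Both papers observe every round. We claim no novelty for that endpoint. Our results concern the dependence on the reading budget, and the separation it creates.

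**Selective prediction.** Drucker [7] and Qiao and Valiant [8] show that a bounded sequence cannot oscillate strongly at all scales. The telescoping in Theorem 4.3 follows the concavity argument of [8]. In their mean-prediction problem, adaptation gains only a constant factor.

**Adaptation and online learning.** Heinrich [9] proves randomized adaptivity gaps for mean computation in mixed-norm spaces, where queries may be made in any order. Aldous [10] studies greedy ascent of a tree with independent random weights. Our climb works on every bounded sequence and only moves forward. Its ingredients are projected online gradient steps [11], a dual variable for a long-run constraint [12], and the hyperbolic-sine link of [13].

## 8 What is settled, and what remains

Once errors are fixed before the coins, adaptation has a definite value. Under (2), it improves the error by at most order $\sqrt L$, and the exponent $1/2$ is attained. It can also reduce the number of readings superpolynomially.

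| Claim | Evidence | Principal boundary |
|---|---|---|
| Exact order for fixed schedules | Theorems 3.2 and 4.3 | Condition (2) for the upper bound |
| Near-exact order for adaptive schedules | Theorems 3.2 and 5.3 | Condition (2); a factor $\ln^2(2L)$ remains |
| Unbounded cost advantage | Corollary 6.1 | Expected risk; expensive reversals; free waiting |
| Unknown-gain extension | Corollary 6.2 | Separate blocks with a common gain |

We have not determined whether the factor $\ln^2(2L)$ can be removed. The constants are not optimized. The separation is asymptotic, and it offers no improvement to the nine-slot example of [1].
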